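# Nasty linear complementarity problems created and destroyed by noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Murty and Fathi gave matrices on which Lemke's method takes exponentially many pivots, and Cottle showed that the bases visited count in Gray code. We add symmetric Gaussian noise of size $\sigma$ to the entries of a symmetric positive definite matrix of order $n$ and norm at most 1. The right-hand side is chosen *after* the noise. The following statements hold with high probability, and the exponents are given up to powers of $\log n$.

Noise creates long Gray codes. If the original matrix has smallest eigenvalue bounded away from zero and $n^{-7/12}\le\sigma\le cn^{-1/2}$, the worst right-hand side takes $\exp(n^{1/3})$ pivots, whatever that matrix was. For the identity matrix we determine the whole transition. The worst case is at most $n$ for $\sigma\le 1/(4n)$, is $\exp(\sigma n)$ for $1/n\le\sigma\le n^{-2/3}$, and is $\exp(n^{1/3})$ from there to $cn^{-1/2}$.

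Noise also destroys longer paths. If the smallest eigenvalue is at least $4\sigma\sqrt n$, no right-hand side takes more than $\exp(\min\{n,\ n^{1/3}+\log(1/\sigma)\})$ pivots. For $\sigma\le cn^{-1/2}$, some matrices attain this bound.

## 1. Introduction.

The linear complementarity problem $(q,M)$ of order $n$ asks for $w,z$ with
$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\quad z^Tw=0 .$$
When $M$ is positive definite, Lemke's method [11] in parametric form follows the solution of $(q+te,M)$ as $t$ decreases to 0, where $e=(1,\dots,1)^T$. It pivots whenever this line enters a new complementary cone. Murty [16] and Fathi [6] found problems for which the line meets all $2^n$ cones. Cottle [4] showed that their bases appear in Gray code order, and described by determinantal inequalities the data that produce a given pivot sequence.

Our purpose is to find out how exceptional such *matrices* are. One matrix often serves for many right-hand sides, so we consider

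- $\ell(M)$, the largest number of pivots over all nondegenerate $q$;
- $\Lambda(M)$, the largest number of complementary cones whose interiors are met by one line.

We have $n\le\ell(M)<\Lambda(M)\le2^n$, and $\Lambda(M)$ also bounds the pivot count when $e$ is replaced by any other positive covering vector.

Throughout,
$$M=M_0+\sigma G,$$
where the *center* $M_0$ is symmetric and $G$ is symmetric with independent entries on and above the diagonal. These are $N(0,1)$ off the diagonal and $N(0,2)$ on it. We write $L=\log n$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in the admissible $M_0$ and $\sigma$.

Smoothed analysis usually finds that noise shortens paths. Our first result says that it also plants long ones.

**Theorem 1.** *Fix $\kappa\ge1$. Let the eigenvalues of $M_0$ lie in $[1/\kappa,1]$, and let $0<\sigma\le1/(400\kappa\sqrt n)$. Put*
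$$\mu=\frac1n\Big(\sum_{i\ne j}(M_0)_{ij}^2\Big)^{1/2},\qquad k=\Big\lfloor L^{-7}\min\Big\{n^{1/3},\frac{\sigma^2n}{\sigma+\mu}\Big\}\Big\rfloor,\qquad r=\lceil k/2\rceil .$$
*With high probability there is a nondegenerate $q$ for which the last $2^r-1$ pivots of Lemke's method on $(q,M)$ run through the Gray code on $r$ of the indices.*

**Theorem 2.** *Let the eigenvalues of $M_0$ lie in $[4\sigma\sqrt n,1]$. With high probability,*
$$\log\Lambda(M)\le CL^4\big(n^{1/3}+\log(1/\sigma)\big).$$

We always have $\mu\le n^{-1/2}$. Hence, for $n^{-7/12}\le\sigma\le1/(400\kappa\sqrt n)$, every center with eigenvalues in $[1/\kappa,1]$ gives
$$\ell(M)=\exp\big(n^{1/3+o(1)}\big).$$
At the lower end of this range the perturbation has norm only $O(n^{-1/12})$. Theorem 2 also applies to Fathi's matrix scaled to norm 1, whose smallest eigenvalue is at least $1/(16n^4)$. Noise of size $n^{-5}$ thus leaves it with no path longer than $\exp(n^{1/3+o(1)})$.

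For weaker noise the center matters. The next two theorems show that both terms in the minimum of Theorem 1, and both terms in Theorem 2, are needed.

**Theorem 3.** *Let $M_0=I$. The following hold with high probability.*

(a) *If $\sigma\le1/(4n)$, then $\ell(M)\le n$.*

(b) *If $1/n\le\sigma\le1/(400\sqrt n)$, then*
$$cL^{-7}\min\{\sigma n,n^{1/3}\}\le\log\ell(M)\le\log\Lambda(M)\le CL^6\min\{\sigma n,n^{1/3}\}.$$

**Theorem 4.** *For every $0<\sigma\le1/(3200\sqrt n)$ there is a center with eigenvalues in $[1/8,1]$ for which, with high probability,*
$$\log\ell(M)\ge cL^{-7}\min\{n,\ n^{1/3}+\log(1/\sigma)\}.$$

Section 2 contains background. Section 3 gives a version of Murty's example that tolerates small errors, and Section 4 finds it inside $M$. Section 5 gives a deterministic condition that excludes long paths, which Section 6 verifies. Related work is discussed in Section 7.

## 2. Notation and background.

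The letters $c,C$ denote positive constants depending at most on $\kappa$, and $n$ is assumed large. Norms are Euclidean or spectral unless marked otherwise. For a vector $x$, let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Let $T$ be symmetric with eigenvalues in $[\lambda,2]$, where $0<\lambda\le1$. Define
$$F_T(x)=x^--Tx^+ .$$
This map is a positively homogeneous bijection [19] and takes the orthants to the complementary cones. The solution of $(p,T)$ is $z=x^+$, $w=x^-$, where $x=F_T^{-1}(p)$. Moreover,
$$\tfrac\lambda4\|x-x'\|\le\|F_T(x)-F_T(x')\|\le3\|x-x'\|.\tag{1}$$
For the left inequality, the differences of two solutions satisfy $\Delta z^T\Delta w\le0$. This gives $\|\Delta z\|\le\|\Delta p\|/\lambda$, and also $\|\Delta w\|\le\|\Delta p\|+2\|\Delta z\|$.

For disjoint index sets $J,K$, define the *reduced matrix* and *reduced vector*
$$M[J,K]=M_{KK}-M_{KJ}M_{JJ}^{-1}M_{JK},\qquad p[J,K]=p_K-M_{KJ}M_{JJ}^{-1}p_J .$$
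There are at most $3^n$ reduced matrices. If the eigenvalues of $M$ lie in $[\lambda,2]$, so do theirs. A reduced matrix of a reduced matrix is again one of $M$. If $x=F_M^{-1}(p)$ is positive on $J$ and negative outside $J\cup K$, elimination gives
$$x_K=F_{M[J,K]}^{-1}\big(p[J,K]\big).\tag{2}$$

Call a line $p(t)$ *generic* if the coordinates of $F^{-1}(p(t))$ vanish only finitely often, one at a time, and change sign when they do. The maximum defining $\Lambda$ is attained by a generic line. We call $q$ nondegenerate if $q+te$ is generic and $q$ is interior to its cone.

As in [4], a basis is recorded by $g\in\{0,1\}^r$, where $g_j=1$ if $z_j$ is basic. Its position in the Gray code is the integer with binary digits $g_1+\dots+g_j \pmod 2$, most significant first.

We use two published theorems.

**Sign patterns** [18]. *Any $N$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(C\Delta N)^p$ sign patterns, zeros included.*

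**Spread sets** [7, Theorem 1.6]. *Suppose a random $s$-subset $\mathcal A$ of a finite set $\Omega$ satisfies $\Pr(\mathcal A\supseteq S)\le\rho^{|S|}$ for all $S$. Then a uniformly random subset of $\Omega$ of size $C\rho|\Omega|\log s$ contains a set in the support of $\mathcal A$, with probability tending to 1 as $s\to\infty$.*

We also use three standard Gaussian estimates.

- With high probability, $\|G\|\le3\sqrt n$.
- A Gaussian vector in $\mathbb R^a$ with covariance at least $\sigma^2I$ lies in a given ball of radius $t\sigma\sqrt a$ with probability at most $(2t)^a$.
- A standard Gaussian vector in $\mathbb R^a$ has norm above $\sqrt a+t$ with probability at most $e^{-t^2/2}$.

## 3. A robust version of Murty's example.

Murty's matrix has 1 on the diagonal and 2 below it. We rescale it geometrically and symmetrize it, leaving the diagonal free. Put $\beta=n^{-2}$.

**Proposition 1.** *Let $1\le r\le n$. Let $X$ be symmetric of order $r$ with eigenvalues in $[1/(2\kappa),2]$, and let $d\in\mathbb R^r$. Suppose*
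$$|X_{pl}-2\beta^{p-l}X_{ll}|\le n^{-4r}\quad(l<p),\qquad|d_p-\beta^p|\le n^{-4r}.\tag{3}$$
*Put $\tilde q_p=(\beta/3)^p$. As $\tau$ increases, $\tilde q-\tau d$ passes through the interiors of all $2^r$ complementary cones of $X$, in Gray code order.*

*Proof.* First suppose that the left sides in (3) vanish. Write $X_{pp}z_p-w_p=(\beta/3)^py_p$. For complementary $w,z\ge0$, the $p$-th equation of $w-Xz=\tilde q-\tau d$ becomes
$$\tau=3^{-p}(y_p+1)+2\sum_{l<p}3^{-l}y_l^++f_p,\qquad f_p=2\sum_{l>p}\beta^{2(l-p)}\frac{X_{pp}}{X_{ll}}3^{-l}y_l^+ .$$
Subtracting consecutive equations gives the equivalent system
$$3\tau=y_1+1+3f_1,\qquad y_{p+1}=2-3|y_p|+\psi_p\quad(p<r),\tag{4}$$
where $\psi_p=3^{p+1}(f_p-f_{p+1})$. Here $\psi_p$ is a linear combination of the $y_l^+$ with $l>p$, with coefficients at most $20^{-(l-p)}$ in absolute value. The same holds for $3f_1$, with $p=1$.

Given signs $\epsilon_1,\dots,\epsilon_r$, set $y_r=\epsilon_r$ and solve (4) backwards, giving $y_p$ the sign $\epsilon_p$. By induction, $1/5\le|y_p|\le6/5$. Thus every sign pattern occurs at some bounded value of $\tau$.

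Now take two patterns that first differ at $j$. Let their solutions be $(y,\tau)$ and $(y',\tau')$, and put $\Delta=y-y'$. We claim that, for $p\le j$,
$$|\Delta_l|\le6^{l-p}|\Delta_p|\qquad(l\ge p).$$
For $p=j$ this follows from $|\Delta_j|\ge2/5$ and $|\Delta_l|\le12/5$. If it holds for $p+1$, then $\psi_p$ differs at the two points by at most $|\Delta_{p+1}|/2$. So $-3\epsilon_p\Delta_p$ has the sign of $\Delta_{p+1}$ and at least half its size, which proves the claim for $p$. Likewise $\tau-\tau'$ has the sign of $\Delta_1$. Therefore
$$\operatorname{sign}(\tau-\tau')=\epsilon_j\prod_{p<j}(-\epsilon_p).$$
This is positive exactly when $g_1+\dots+g_j$ is odd, which is the Gray code order.

In general, compare $(X,d)$ with the exact data having the same diagonal. The $2^r$ solutions just constructed solve the given system up to an error $Crn^{-4r}$ in the right-hand side. The entries of $z-w$ have size at least $cn^{-3r}$, so by (1) the true solutions at the same values of $\tau$ have the same signs. Each cone meets the line in an interval, so the order is unchanged. □

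**Proposition 2.** *Let $M$ be symmetric positive definite. If $X=M[J,K]$ and $d=e[J,K]$ satisfy the hypotheses of Proposition 1, then for some nondegenerate $q$ the last $2^r-1$ pivots of Lemke's method run through the Gray code on $K$.*

*Proof.* Let $\tau_0<\tau_1$ give interior points of the first and last cones. Let $e^J$ and $e^O$ be the indicator vectors of $J$ and of $O=(J\cup K)^c$. Put
$$q=q^\circ+\Gamma(e^O-Me^J),$$
where $q^\circ$ equals $\tilde q-\tau_1d$ on $K$ and zero elsewhere. Then $(q+te)[J,K]=\tilde q-(\tau_1-t)d$.

For $0\le t\le\tau_1-\tau_0$, extend the solution of the reduced problem by setting $w_J=0$ and $z_O=0$. Every entry of $z_J$ and $w_O$ is then $\Gamma$ plus a quantity bounded independently of $\Gamma$. For large $\Gamma$ these entries are positive, so the extension solves $(q+te,M)$. A small perturbation makes $q$ nondegenerate and preserves this sequence of bases. □

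## 4. Finding the example in a perturbed matrix.

Condition (3) prescribes about $r^2/2$ numbers to about $r\log n$ digits each. We meet it by choosing $J$. We first build artificial noise for which a random $J$ works. The following proposition then transfers the conclusion to the true noise.

**Proposition 3.** *Let $S$ be a finite set and $\gamma$ the standard Gaussian measure. For each $s$-subset $J\subseteq S$, let $E_J\subseteq(\mathbb R^k)^J$ be open. Suppose there is a random pair $(J,g)$ with $g\in E_J$ and*
$$\Pr(I\subseteq J,\ g_I\in B)\le\rho^{|I|}\gamma(B)$$
*for all nonempty $I\subseteq S$ and all Borel $B\subseteq(\mathbb R^k)^I$. Suppose $s\to\infty$ and $\rho\log s\to0$. Then, with probability tending to 1, independent standard Gaussian vectors $(g^*_j)_{j\in S}$ satisfy $g^*_J\in E_J$ for some $J$.*

*Proof.* Cut $\mathbb R^k$ along coordinate quantiles into $m$ boxes of equal measure. For large $m$, the product of the boxes containing the $g_j$ lies in $E_J$ with probability at least $1/2$. Condition on this event. The set
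$$\mathcal A=\{(j,\text{box of }g_j):j\in J\}\subseteq S\times\{1,\dots,m\}$$
is then spread with parameter $2\rho/m$. So a random subset of size $o(|S|)$ contains a set in its support with probability $1-o(1)$. The same therefore holds for the subset that keeps each element independently with probability $1/m$.

Now replace, one $j$ at a time, the boxes kept for $j$ by a single uniformly random box. Each set in the support uses $j$ at most once. Given the choices for all other indices, either success is already certain, or it amounts to hitting a certain collection of $f$ boxes. The replacement changes this probability from $1-(1-1/m)^f$ to $f/m$, which is no smaller. At the end, the chosen boxes have the law of the boxes of the $g_j^*$. □

*Proof of Theorem 1.* We may assume $k\ge1$, so that $\sigma\ge L^7/n$. Put
$$s=\lfloor n/L^2\rfloor,\quad\nu=\sigma+\mu,\quad\omega=L\nu\sqrt k,\quad\eta=n^{-4k-1},\quad\alpha=kL^3/s .$$
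Choose a uniformly random ordered list $K$ of $k$ indices, and a uniformly random $s$-set $J$ disjoint from it. Let $\mathcal E$ consist of $K$ and all entries of $G$ except those joining $K$ to its complement. Put $R=M_{JJ}^{-1}$.

**Step 1. The target.** For vectors $g_i\in\mathbb R^J$, $i\in K$, put $\gamma_i=(M_0)_{Ji}+\sigma g_i$. Introduce an extra index $0$, with $\gamma_0=\omega e$ and $M_{i0}=\omega$. Define
$$X_{il}=M_{il}-\gamma_i^TR\gamma_l .$$
When $g_i=G_{Ji}$, the $X_{il}$ with $i,l\in K$ are the entries of $M[J,K]$, and the $X_{i0}/\omega$ are those of $e[J,K]$.

Let $E_J$ be the open set of all $g$ for which some distinct $i_1,\dots,i_r\in K$ satisfy
$$|X_{i_pi_l}-2\beta^{p-l}X_{i_li_l}|<n^{-4k}\quad(1\le l<p),\qquad|X_{i_p0}-\omega\beta^p|<\omega n^{-4k}.\tag{5}$$
By Proposition 2, it suffices to show that the true noise lies in some $E_J$ with high probability.

**Step 2. The artificial noise.** Let $\xi_i$, $i\in K$, be fresh independent standard Gaussian vectors in $\mathbb R^J$. We go through $K$ in order, defining $g_i$ and *accepting* some of the indices.

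Suppose $i_1,\dots,i_{p-1}$ have been accepted and $i$ is next. Put $i_0=0$ and
$$W=[\gamma_{i_1},\dots,\gamma_{i_{p-1}}],\qquad Y=R[\gamma_0,W].$$
Write $Y_l$ for the columns of $Y$, and $Y_A$ for its rows indexed by $A$. For a small constant $c_1$ fixed below, call the step *regular* if:

(R1) the eigenvalues of $R$ lie in $[1/2,2\kappa]$, we have $\|W\|_F\le2\nu\sqrt{Lks}$, and each accepted $l$ has $\|\gamma_l\|\le2$ and $|M_{ll}|\le2$;

(R2) the smallest singular value of $Y_A$ is at least $c_1\sigma\sqrt s$ whenever $|J\setminus A|\le s/L$.

Each step will produce a vector $m_i\in\mathbb R^J$ with
$$\|m_i\|^2\le s/(kL^6).\tag{6}$$
Call $j$ *exhausted* if the sum of $m_{i'j}^2$ over earlier steps $i'$ exceeds $L^{-2}$. By (6), at most $s/L^4$ indices are exhausted.

In a regular step, start with the set $A$ of indices that are not exhausted. While the projector onto the column space of $Y_A$ has a diagonal entry above $\alpha$, delete the first such index from $A$. Each deletion multiplies $\det(Y_A^TY_A)$ by at most $e^{-\alpha}$. As long as $|J\setminus A|\le s/L$, the eigenvalues of $Y_A^TY_A$ lie in $[n^{-2},n]$ by (R1) and (R2). Hence there are at most $3kL/\alpha=3s/L^2$ deletions, and (R2) applies to the final $A$.

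Let $Z$ be $Y$ with the rows outside $A$ set to zero, and let $P$ project onto its column space. Put $t_0=\omega\beta^p$, and $t_l=2\beta^{p-l}X_{i_li_l}$ for $1\le l<p$. Define
$$\sigma b_l=M_{ii_l}-t_l-(M_0)_{iJ}Y_l-\sigma\xi_i^T(Y_l-Z_l),\qquad m=Z(Z^TZ)^{-1}b .\tag{7}$$
If $m$ satisfies (6), accept $i$ and set
$$m_i=m,\qquad P_i=P,\qquad g_i=m+\xi_i-(1-\eta)P\xi_i .$$
In all other cases, including irregular steps, set $m_i=0$, $P_i=0$ and $g_i=\xi_i$.

For an accepted index, substitution gives
$$X_{ii_l}=t_l-\sigma\eta\,\xi_i^TZ_l .$$
By (R1), the inequalities (5) for this index hold whenever $\|\xi_i\|\le2\sqrt s$. Also $m_{ij}^2\le P_{jj}\|m_i\|^2\le L^{-3}$, and $m_{ij}=0$ when $j$ is exhausted. Thus, for every $j\in J$,
$$\sum_im_{ij}^2\le2L^{-2},\qquad\sum_i(P_i)_{jj}\log(1/\eta)\le5k^2L\alpha\le1 .\tag{8}$$

**Step 3. With high probability all steps are regular.** Let $W^\circ$ have columns $(M_0)_{Ji}+\sigma\xi_i$, $i\in K$. Gaussian tail bounds and Markov's inequality show that, with high probability,
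$$\|G_{JJ}\|\le3\sqrt n,\quad|M_{ii}|\le2,\quad\|\xi_i\|\le2\sqrt s\quad(i\in K),$$
$$\|W^\circ\|_F^2\le Lk\nu^2s,\qquad\sum_i\|P_i\xi_i\|^2\le Lk^2 .$$
The matrix $\Theta$ with columns $g_i-\xi_i$ then has $\|\Theta\|_F\le2\sqrt s/L^3$. This gives (R1).

Put $v=Re$. We claim that, with high probability,
$$\operatorname{dist}\big((RW^\circ u)_A,\ \mathbb Rv_A\big)\ge4c_1\sigma\sqrt s\,\|u\|\tag{9}$$
for all $u\in\mathbb R^K$ and all $A$ with $|A|\ge s/2$. Fix $K$, $J$, $R$, a set $A$ and a unit vector $u$. The vector $(RW^\circ u)_A$ is Gaussian with covariance at least $\sigma^2I/4$. If $c_1$ is small, its distance from $\mathbb Rv_A$ is below $8c_1\sigma\sqrt s$ with probability at most $4^{-s}$. Take a union over the $2^s$ sets and an $n^{-2}$-net of the sphere, which has $e^{o(s)}$ points. Since $\|RW^\circ\|\le C\sqrt k$, this proves (9).

To get (R2), let $(u_0,u)$ be a unit vector. If $\|u\|\ge1/2$, then (9) gives
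$$\|Y_A(u_0,u)\|\ge2c_1\sigma\sqrt s-2\kappa\sigma\|\Theta\|_F\ge c_1\sigma\sqrt s .$$
Otherwise $|u_0|\ge1/2$. We have $e^Tv\ge s/2$, while the entries of $v$ outside $A$ contribute at most $2\kappa s/\sqrt L$ to this sum. Hence $\|v_A\|\ge\sqrt s/3$, and
$$\|Y_A(u_0,u)\|\ge\omega\sqrt s/6-2\kappa\|W\|_F\ge c_1\sigma\sqrt s .$$

**Step 4. Most steps are accepted.** We bound the four terms of (7), restricting all expectations to the event that the step is regular. On this event $\|Y\|_F^2\le C\omega^2s$.

The first term has expected squared norm at most $\omega^2+2k\nu^2$. The second has squared norm at most $\omega^2+Ck\beta^2$.

For the remaining terms, condition on $J$, on the earlier members of $K$, and on everything used in the earlier steps. Then $i$ is uniform on at least $n/2$ indices, and $\xi_i$ is fresh. Since $\|M_0\|\le1$, the third term has expected squared norm at most $(2/n)\|Y\|_F^2$. The fourth has expected squared norm at most $\sigma^2\|Y\|_F^2$.

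Altogether $\mathbb E\|\sigma b\|^2\le C\omega^2$. By (R2), $\mathbb E\|m\|^2\le C\omega^2/(\sigma^4s)$. So the probability that a given step is regular and rejected is at most
$$\frac{C\omega^2kL^6}{\sigma^4s^2}\le\frac{CL^{12}k^2\nu^2}{\sigma^4n^2}\le\frac C{L^2}.$$
By Markov's inequality and Step 3, at least $r$ indices are accepted with high probability, and $g\in E_J$.

**Step 5. The artificial noise is spread.** Put
$$\phi_j=\sum_i\big[(P_i)_{jj}\log(1/\eta)+m_{ij}g_{ij}\big].$$
In each step, reveal first the coordinates of $g_i$ outside $A$. These are standard Gaussian and, with the past, determine $m_i$ and $P_i$. The remaining coordinates are then Gaussian with mean $m_i$ and covariance $I-(1-\eta^2)P_i$. (In an irregular step take $A=\emptyset$.)

It follows from (8) that $\sum_im_{ij}(g_{ij}-m_{ij})$ is a martingale sum with sub-Gaussian variance at most $2L^{-2}$. It exceeds 1 with probability at most $e^{-L^2/4}$. Hence the event
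$$\mathcal S=\{g\in E_J,\ \ \phi_j\le3\text{ for all }j\in J\}$$
has probability $1-o(1)$. With high probability over $\mathcal E$, we therefore have $\Pr(\mathcal S\mid\mathcal E)\ge1/2$. Fix such an $\mathcal E$.

Fix also $J$ and $I\subseteq J$. In a given step put $I'=I\cap A$. The conditional covariance of the coordinates in $I'$ is $\Sigma=I-(1-\eta^2)(P_i)_{I'I'}$, which is at most the identity. Since $1-(1-\eta^2)x\ge\eta^{2x}$ on $[0,1]$,
$$(\det\Sigma)^{-1/2}\le\eta^{-\operatorname{tr}(P_i)_{I'I'}} .$$
The conditional density of these coordinates with respect to $\gamma$ is therefore at most
$$\exp\sum_{j\in I}\big[(P_i)_{jj}\log(1/\eta)+m_{ij}g_{ij}\big].$$

Consider the modified process that draws the coordinates in $I'$ from $\gamma$, and then draws the rest of $A$ from their original conditional law. In that process $g_I=(g_{ij})_{i\in K,j\in I}$ is standard Gaussian. The original process has density at most $\exp(\sum_{j\in I}\phi_j)$ with respect to it. Averaging over $J$ gives
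$$\Pr(I\subseteq J,\ g_I\in B,\ \mathcal S\mid\mathcal E)\le\Big(\frac{e^3s}{n-k}\Big)^{|I|}\gamma(B).$$

After conditioning on $\mathcal S$, Proposition 3 applies with $\rho=2e^3s/(n-k)=O(L^{-2})$. Given $\mathcal E$, the true vectors $G_{Kj}$, $j\notin K$, are independent standard Gaussians. So with high probability they lie in some $E_J$. □

## 5. Conditions that exclude long paths.

Put $\theta=L^{-2}$.

**Definition.** A matrix $T$ of order $k$ is *$(h,\varepsilon)$-rigid* if the following holds. Let $V\subseteq\mathbb R^k\times\mathbb R^k$ be any $h$-dimensional subspace spanned by vectors with at most $\theta k$ nonzero entries each. Let $\Pi\subseteq\mathbb R^k$ be any 2-dimensional subspace. Then some unit vector $(z,w)\in V$ has $\operatorname{dist}(w-Tz,\Pi)>\varepsilon$.

**Proposition 4.** *Let $M$ be symmetric with eigenvalues in $[\lambda,2]$, and let $h\ge L^2$ and $\lambda,\varepsilon\le1$. If every reduced matrix of order at least $8h$ is $(h,\varepsilon)$-rigid, then*
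$$\log\Lambda(M)\le CL^3\big(hL+\log(1/(\lambda\varepsilon))\big).$$

*Proof.* Let $\Lambda_k$ be the maximum of $\Lambda$ over reduced matrices of order $k$. Take such a matrix $T$ with $k\ge8h$, and a generic line $p(t)$. Put $x(t)=F_T^{-1}(p(t))$ and $k'=\lceil(1-\theta)k\rceil$.

Cut the sequence of sign changes into consecutive blocks, ending a block as soon as $k'$ distinct indices have occurred in it. Let $N$ be the number of complete blocks. By (2), each block, including a final incomplete one, has fewer than $\Lambda_{k'}$ sign changes. So the line meets at most $(N+1)\Lambda_{k'}$ cones. We shall show that
$$\log(N+1)\le C\big(hL+\log(1/(\lambda\varepsilon))\big).\tag{10}$$
This suffices: after $O(L^3)$ passages from $k$ to $k'$ the order is below $8h$, and then $\Lambda_k\le2^{8h}$.

Enclose the complete blocks in disjoint compact intervals $I_a$ containing no other sign changes. Let $K_a$ be the index set of block $a$. Put
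$$\rho_a=\max\{|x_i(t)|:i\in K_a,\ t\in I_a\},$$
attained at $(i_a,t_a)$, and let $y_a=x(t_a)/\rho_a$. Form $\zeta_a$ from $(y_a^+,y_a^-)$ by setting the coordinates indexed by $K_a$ to zero. It has at most $\theta k$ nonzero entries.

Let $\Pi$ be a 2-dimensional subspace containing the line. Let $\Phi(z,w)$ be the projection of $w-Tz$ onto $\Pi^\perp$. Since $\Phi(y_a^+,y_a^-)=0$ and $|y_{a,i}|\le1$ on $K_a$, we have $\|\Phi\zeta_a\|\le3\sqrt k$.

*All the $y_a$ lie near a subspace of dimension below $h$.* If the $\zeta_a$ span at least $h$ dimensions, choose $h$ of them with maximal volume. By rigidity, some unit vector $\sum c_b\zeta_b$ in their span has image of norm above $\varepsilon$. So $|c_b|>\varepsilon/(3h\sqrt k)$ for some $b$. This $\zeta_b$ is within $3h\sqrt k/\varepsilon$ of the span of the other $h-1$ vectors. By maximality, so is every $\zeta_a$.

In either case, applying $(z,w)\mapsto z-w$ gives points $u_a$ in one subspace of dimension below $h$ with
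$$\|y_a-u_a\|_\infty\le D:=k^2/\varepsilon .$$
Classify the blocks by recording, for each $i$, whether $u_{a,i}$ is above $2D$, below $-2D$, or in $[-2D,2D]$. By the bound on sign patterns, there are at most $(Ck)^h$ classes.

*Each class is small.* Fix a class, and let $K^\circ$ be its set of indices of the third kind. If $i\notin K^\circ$, then $|y_{a,i}|>1$, so $i\notin K_a$. Thus $x_i$ has a constant sign on $I_a$, and this sign is the same for all blocks of the class. By (2), there are one reduced matrix $T^\circ$ and one affine function $p^\circ(t)$ such that
$$F_{T^\circ}(x_{K^\circ}(t))=p^\circ(t)$$
on all the intervals of the class. As the line is generic and $|K^\circ|\ge2$, the function $p^\circ$ does not vanish on them.

Choose $t_a'\in I_a$ with $x_{i_a}(t_a')=0$. For every $t\ge0$,
$$\|x_{K^\circ}(t_a)-t\,x_{K^\circ}(t_a')\|\ge\rho_a\ge\frac{\|x_{K^\circ}(t_a)\|}{3D\sqrt k}.$$
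By (1) and homogeneity, the angle between $p^\circ(t_a)$ and $p^\circ(t_a')$ is at least $\lambda/(36D\sqrt k)$. Disjoint segments of one line subtend a total angle of at most $\pi$ at the origin. The class therefore has at most $36\pi D\sqrt k/\lambda$ members, and (10) follows. □

Rigidity can be tested on finitely many rectangular blocks of $T$.

**Proposition 5.** *Let $L^2\le h\le k/8$, $k\le n$ and $\varepsilon\le1/14$. There is a family of at most $(n/\varepsilon)^{C(\theta h+1)k}$ triples $(U_1,U_2,Q)$ with the following properties. The matrices $U_1$ and $U_2$ have $k-h$ and $h-2$ orthonormal columns in $\mathbb R^k$, and $U_1^TU_2=0$. Every $T$ with $\|T\|\le2$ that is not $(h,\varepsilon)$-rigid satisfies*
$$\|U_1^TTU_2-Q\|\le42\varepsilon\tag{11}$$
*for some triple.*

*Proof.* There are at most $(2k)^{\theta kh}$ choices for the supports of a basis of $V$. Given these, the pairs $(V,\Pi)$ are described by at most $\theta hk+2k$ real parameters. The entries of the projectors $P_V$ and $P_\Pi$ are ratios of polynomials of degree at most $2h$, with positive denominators.

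Compare these entries with all multiples of $\varepsilon/(2k)$ in $[-1-\varepsilon,1+\varepsilon]$, and keep one pair for each resulting sign pattern. This gives at most $(n/\varepsilon)^{C(\theta h+1)k}$ pairs, and every pair has projectors within $\varepsilon$ of those of a kept pair. If $T$ is not rigid, some kept pair therefore satisfies
$$\|(I-P_\Pi)[-T,\ I]P_V\|\le7\varepsilon .\tag{12}$$

For each kept pair, fix an $(h-2)$-dimensional subspace $V'\subseteq V$ on which $P_\Pi w=0$. Suppose (12) holds for some $T$ with $\|T\|\le2$. Then unit vectors of $V'$ satisfy $\|w\|\le2\|z\|+1/2$, so $\|z\|\ge1/6$. Thus $V'$ is the graph of a linear map $H$ on an $(h-2)$-dimensional subspace $V''\subseteq\mathbb R^k$, and $H$ does not depend on $T$.

Let $U_2$ be an orthonormal basis of $V''$. Let $U_1$ consist of $k-h$ orthonormal vectors in $(V''+\Pi)^\perp$, and put $Q=U_1^THU_2$. Then (12) implies (11). □

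## 6. Application to perturbed matrices.

Put $a=(k-h)(h-2)$, so that $hk/2\le a\le hk$ in the range of Proposition 5. For each triple and each $k$-set $K$, the $a$ entries of $U_1^TG_{KK}U_2$ are independent standard Gaussians.

*Proof of Theorem 2.* With high probability the eigenvalues of $M$ lie in $[\sigma\sqrt n,2]$. Take
$$h=\lceil n^{1/3}\rceil,\qquad\varepsilon=\sigma^2e^{-h}/n .$$
Fix $T=M[J,K]$ of order $k\ge8h$, and condition on all entries of $G$ outside $K\times K$. Then $T$ is $\sigma G_{KK}$ plus a constant matrix. So (11) has probability at most
$$(42\varepsilon/\sigma)^a\le(\varepsilon/n)^{hk/4}.$$
Summing over the triples gives at most $(\varepsilon/n)^{hk/5}\le e^{-h^2k/5}\le e^{-8n/5}$. A union bound over the $3^n$ reduced matrices and Proposition 4 finish the proof. □

*Proof of Theorem 3.* (a) With high probability every row of $\sigma G$ has absolute sum at most $1/4$. Then $v=M_{JJ}^{-1}e$ satisfies $\|v\|_\infty\le4/3$, and so $v=e-\sigma G_{JJ}v>0$, for every $J$. Thus each basic variable $z_j$ increases as $t$ decreases, and none leaves the basis.

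(b) The lower bound is Theorem 1 with $\mu=0$, together with $\ell(M)\ge n$ when $k$ is bounded. In view of Theorem 2, it remains to prove $\log\Lambda(M)\le CL^6\sigma n$.

Take $h=\lceil L^2\sigma n\rceil$ and $\varepsilon=\sigma/n$. For $k\ge8h$, both the number of triples and the number of $k$-sets $K$ are $e^{o(hk)}$. Since $U_1^TU_2=0$,
$$U_1^TM[J,K]U_2=\sigma U_1^TG_{KK}U_2-\sigma^2U_1^TG_{KJ}B,\qquad B=M_{JJ}^{-1}G_{JK}U_2 .$$

The first term does not depend on $J$. It is within Frobenius distance $\sigma\sqrt a/10$ of $Q$ with probability at most $5^{-a}$. With high probability this occurs for no $k$, $K$ and triple.

In the second term, $U_1^TG_{KJ}$ is standard Gaussian and independent of $B$. On the event $\|G\|\le3\sqrt n$ we have $\|B\|\le6\sqrt n$. Given such a $B$,
$$\|U_1^TG_{KJ}B\|_F\le6\sqrt n\,(3\sqrt a+2\sqrt n)$$
except with probability $e^{-a-2n}$. This allows a union bound over all $J$, $K$ and triples. The second term is then always at most
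$$\sigma\sqrt a\,\big(18\sigma\sqrt n+12\sigma n/\sqrt a\big)\le\sigma\sqrt a/20$$
in Frobenius norm, because $\sigma\sqrt n\le1/400$ and $\sqrt a\ge2h$.

Therefore $\|U_1^TM[J,K]U_2-Q\|_F\ge\sigma\sqrt a/20>42\varepsilon\sqrt h$, so (11) never holds. All reduced matrices of order at least $8h$ are rigid, and Proposition 4 gives the bound. □

*Proof of Theorem 4.* We give one center for each term and use whichever is better.

For the term $n^{1/3}$, take $M_0=I/2+G'/(1000\sqrt n)$, where $G'$ is an independent copy of $G$. Then $M$ is distributed as $I/2+\sigma'G$ with $1/1000\le\sigma'\sqrt n\le1/800$. Theorem 1 applies with $\kappa=2$ and $\mu=0$. By Fubini's theorem we may fix $G'$, with $\|G'\|\le3\sqrt n$, so that its conclusion holds with high probability over $G$.

For the other term, let
$$r=\big\lfloor\min\{n/2,\ \log(1/\sigma)/(6L)\}\big\rfloor,$$
which we may assume positive. Let $X_0$ be the symmetric matrix of order $r$ with unit diagonal and entries $2\beta^{p-l}$ for $l<p$. Let $B=\operatorname{diag}(1-\beta^p)$, and take
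$$M_0=\frac13\begin{pmatrix}X_0+B^2&B&0\\ B&I&0\\ 0&0&I\end{pmatrix}.$$
Its eigenvalues are within $o(1)$ of $1/3$ or $(3\pm\sqrt5)/6$, so they lie in $[1/8,1]$. Let $K$ and $J$ index the first two blocks. Without noise, the reduced matrix is $X_0/3$ and the reduced covering vector has entries $\beta^p$. The noise changes these by $O(\sigma n)=o(n^{-4r})$ with high probability. Proposition 2 then gives $\ell(M)\ge2^r-1$. □

## 7. Some connections with other literature.

Smoothed analysis of parametric pivoting began with Spielman and Teng [20]; see [2] for recent bounds. Those shadow bounds concern a plane fixed before the noise. Huiberts, Lee and Zhang [10] obtain lower bounds polynomial in $1/\sigma$ in that setting from specially constructed centers. Theorem 1 needs no special center, and obtains superpolynomial paths by letting $q$ depend on the noise.

For parametric least squares, exponential examples are due to Gärtner, Jaggi and Maria [8] and to Mairal and Yu [14]. The closest earlier result is that of Li and Singer [12]. They bound the Lasso path polynomially for a perturbed design matrix and a fixed response. They also use the observation with which Proposition 4 begins: many sign changes in a short interval force many variables to be small together. We know of no earlier published subexponential bound for perturbed matrices that holds for all right-hand sides at once. Theorem 1 shows that such a bound cannot be polynomial. Theorem 3(a) is an instance of the $n$-step vectors of Pang and Chandrasekaran [17].

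Choosing $J$ in Section 4 is a nonlinear relative of the random subset sum problem [13, 3]. The spread theorem of [7] builds on [1]. The replacement argument in Proposition 3 is McDiarmid's coupling [15], which Han and Yuan [9] combined with spread sets for rainbow problems. Deleting rows of large leverage follows the outlier removal method of Dunagan and Vempala [5].

Two questions remain open here. For a general well-conditioned center and $\sigma<n^{-7/12}$, Theorem 1 guarantees the exponent $\sigma^2n^{3/2}$ up to logarithms, while the identity has exponent $\min\{\sigma n,n^{1/3}\}$. We do not know whether the identity is the easiest center. Also, Theorem 1 proves only that a nasty right-hand side exists. We do not know whether one can be found in polynomial time.
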